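# A Nearly Linear-Time Spectral Method for Latent Variable Models, with Dimension-Free Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that recovers the parameters of a latent variable model with $k$ states from its perturbed moments of order at most three. It uses $O(\log k)$ random slices of the third moment and runs in time nearly linear in the size of that tensor. It tolerates arbitrary perturbations of spectral norm $\epsilon\le c\,\sigma\Delta$, where $\sigma$ is the $k$-th singular value of the second moment and $\Delta$ is the least distance between two components, and its error is $O(\epsilon/\sigma)$. Both bounds have absolute constants and are of optimal order. This removes the two gap conditions and the factor $\sqrt k$ from the perturbation theorem of Ruffini, Casanellas and Gavaldà. As a special case, all components of an orthogonal tensor of order three are recovered in nearly linear time under error of constant spectral norm. We also show that a deterministic method needs $k-2$ slices, even on exact data.

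## 1 Introduction

Many latent variable models, including the single topic model and Latent Dirichlet Allocation (LDA), can be learned by decomposing low-rank tensors built from the moments of the data (Anandkumar et al., 2014). Since the moments are estimated, a decomposition method has to be judged both on its cost and on the perturbations it withstands.

Existing methods trade one for the other. Simultaneous diagonalization (Anandkumar et al., 2012a,b) needs only one or two random slices of the third moment, and Koiran and Saha (2024) implement it in linear time. But the eigenvalues of a slice lie close together, so the known guarantees lose at least polynomial factors in the number $k$ of latent states; see also He and Kressner (2022). The tensor power method (Anandkumar et al., 2014; Wang and Anandkumar, 2016) is more stable, but finds the components one at a time, with many restarts.

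For orthogonal tensors, Ma, Shi and Steurer (2016) tolerate errors whose flattening has constant spectral norm, using sum-of-squares relaxations. Their spectral algorithm tolerates norm $1/\log k$ and costs about $k$ products of $k\times k$ matrices. The variant of Arora et al. (2016) draws more than $k$ slices. For order four, Schramm and Steurer (2017) reach constant error in time $k^5$ on an input of size $k^4$.

Ruffini, Casanellas and Gavaldà (2016) proposed SVTD, a deterministic form of simultaneous diagonalization that costs $O(n^3k)$ for $n$ features. Their perturbation result (Theorem 5.1 there) requires two positive gaps. The first, $\alpha_r$, separates the $k$ conditional expectations of a single feature $r$. The second, $\alpha_{M_2}$, separates the squared singular values of the second moment. For small errors of Frobenius norm $\epsilon$, each row of the parameter matrix is then recovered within
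$$
C_1\epsilon+\sqrt k\,\frac{\epsilon}{\alpha_r}\Big(C_2+\frac{C_3}{\alpha_{M_2}}\Big)+O(\epsilon^2), \tag{1}
$$
with constants that depend on the model. They ask whether the gaps can be removed from this bound, and whether a scalable deterministic method can do without the separating feature.

Our results are as follows.

- We jointly diagonalize a perturbed commuting family of symmetric matrices at the cost of polylogarithmically many eigendecompositions, after $O(\log k)$ passes over the input (Theorem 3.1). The perturbation may be a constant fraction of the Euclidean gap between the joint eigenvalues.
- We replace (1) by $C\epsilon/\sigma_k(M_2)$, a bound on the whole parameter matrix, and lower the running time to $n^3$ times a polylogarithmic factor (Theorem 4.1). The bound is optimal up to the constant (Proposition 4.1).
- We decompose orthogonal tensors of order three in nearly linear time, at the constant noise level of Ma, Shi and Steurer and with unequal weights (Corollary 4.1). We know of no earlier algorithm with both properties.
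- We prove that randomness is necessary if fewer than $k-2$ slices are used (Proposition 4.2). Our error bounds can also be attained deterministically, in a larger polynomial time (Remark 3.1).

Section 2 recalls the models, Section 3 presents the algorithm, Section 4 contains the perturbation analysis, and Section 5 concludes. The longer proofs are in the appendix.

## 2 The Single Topic Model and LDA

There are $k\ge2$ topics and $n$ words. A document has topic $i$ with probability $\omega_i>0$, and its words are then drawn independently from a distribution $\mu_i\in\mathbb R^n$. Write $\Omega=(\omega_1,\dots,\omega_k)'$ and $M=(\mu_{r,i})=[\mu_1|\cdots|\mu_k]$, and assume that $M$ has rank $k$. A corpus provides symmetric estimates $\tilde M_1,\tilde M_2,\tilde M_3$ of
$$
M_1=\sum_i\omega_i\mu_i,\qquad M_2=\sum_i\omega_i\mu_i^{\otimes2},\qquad M_3=\sum_i\omega_i\mu_i^{\otimes3}. \tag{2}
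$$
For LDA with parameter $\alpha$, the corrected moments of Anandkumar et al. (2012b) take the same form after rescaling, with $\omega_i=\alpha_i/\sum_j\alpha_j$.

The *slice* of $M_3$ along $g\in\mathbb R^n$ is the matrix $M_3(g)=\sum_r g_r(M_3)_{\cdot,\cdot,r}$. Our bounds involve
$$
\sigma=\sigma_k(M_2),\qquad \Delta=\min_{i\ne j}\|\mu_i-\mu_j\|,\qquad b=\max_i\|\mu_i\|\le1 .
$$
Since $M_2\preceq MM'$, we have $\sqrt{2\sigma}\le\Delta\le2b$. So $\Delta>0$ is not an additional assumption. Also $\Delta\ge\alpha_r$ for every feature $r$. In contrast, for $k\ge3$ equally likely topics that are uniform on disjoint word sets of equal size, $\alpha_{M_2}$ and all the $\alpha_r$ vanish.

## 3 The Core Algorithm

As in SVTD, we will whiten two modes of the third moment. Its slices then become nearly commuting $k\times k$ matrices whose joint eigenvalues are the topics. This section treats such families in general.

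**Definition 3.1 (Notation).** A family $A=(A_1,\dots,A_n)$ of symmetric matrices is identified with the matrix obtained by stacking them. Thus
$$
\|Av\|^2=\sum_r\|A_rv\|^2,\qquad \|A\|^2=\Big\|\sum_rA_r^2\Big\|,\qquad \|A\|_F^2=\sum_r\|A_r\|_F^2 .
$$
For $g,m\in\mathbb R^n$ put $A(g)=\sum_rg_rA_r$ and $A-m=(A_r-m_rI)_r$. A symmetric tensor is identified with the family of its coordinate slices, so its norm is the spectral norm of its flattening.

The letters $c,C$ denote positive absolute constants that may change from line to line. We work in exact arithmetic, with classical matrix multiplication and with the usual cubic cost for an eigendecomposition or SVD.

The input is a family of real symmetric $k\times k$ matrices
$$
H_r=D_r+E_r,\qquad D_r=\sum_{i=1}^k\mu_{r,i}\,u_iu_i',\qquad r=1,\dots,n, \tag{3}
$$
where $u_1,\dots,u_k$ is an unknown orthonormal basis of $\mathbb R^k$. In this section the $\mu_i\in\mathbb R^n$ are arbitrary vectors at least distance $\Delta>0$. Put
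$$
\eta=\|E\|,\qquad \eta_i=\|Eu_i\|\le\eta,\qquad\text{so that}\qquad \sum_i\eta_i^2=\|E\|_F^2 .
$$
We are also given a precision $\zeta>0$, and we write $\mathcal L=\log(k\|H\|/\zeta)$. Throughout the section we assume
$$
\eta+\zeta\le c_0\Delta \tag{4}
$$
for a sufficiently small absolute constant $c_0$. This implies $\Delta\le3\|H\|$. The algorithm knows neither $\eta$ nor $\Delta$.

A *sketch* is a matrix with $q=\lceil C\log k\rceil$ rows and independent $\mathcal N(0,1/q)$ entries.

> **Algorithm 1: Complete algorithm**
>
> **Require:** $H$, $\zeta$.
>
> 1. Draw a $q\times n$ sketch $G$. Form and diagonalize $\bar H_a=\sum_rG_{ar}H_r$ for $a\le q$.
> 2. For $\tau=\zeta,2\zeta,4\zeta,\dots$ up to $3\|\bar H\|_F$, do the following with the family $\bar H$. Abandon $\tau$ if an operation is undefined or a cost bound of Lemmas 3.2–3.4 is exceeded.
>    - Draw the unitary matrices of Lemma 3.2.
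>    - Obtain a list of vectors from them by Algorithm 2.
>    - Refine each vector as in Lemma 3.4 and add the result to a pool.
> 3. Scan the pool in increasing order of $\operatorname{res}(v)=\min_m\|(\bar H-m)v\|$; the minimum is attained at $m_a=v'\bar H_av$. Accept $v$ if $|v'w|\le1/2$ for every previously accepted $w$. Stop after $k$ vectors $v_1,\dots,v_k$.
> 4. Draw a $q\times k$ sketch $S$ and set $\hat\mu_{r,i}=\langle Sv_i,SH_rv_i\rangle/\|Sv_i\|^2$.
>
> **Return** $(v_i,\hat\mu_i)_{i\le k}$.

**Theorem 3.1.** *Assume (3) and (4). With probability at least $1-k^{-10}$, Algorithm 1 uses $O(nk^2\log k+k^3\mathcal L^7)$ operations and, up to order and the signs of the $v_i$,*
$$
\|\hat\mu_i-\mu_i\|\le C(\eta_i+\zeta),\qquad \|v_i-u_i\|\le C\,\frac{\eta_i+\zeta}{\Delta}\qquad\text{for all }i.
$$

The proof rests on five lemmas. The first says that step 1 preserves the problem. The family $\bar H=\bar D+\bar E$ has the form (3), with the same $u_i$ and with $\bar\mu_i=G\mu_i$.

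**Lemma 3.1.** *With probability at least $1-k^{-12}$, we have $\|\bar E\|\le2\eta$ and $\|\bar H\|\le2\|H\|$, and for all $i,j$,*
$$
\|\bar Eu_i\|\le2\eta_i,\qquad \tfrac12\|\mu_i-\mu_j\|\le\|\bar\mu_i-\bar\mu_j\|\le2\|\mu_i-\mu_j\| .
$$

Next we approximate the map $\Pi(X)=\sum_i(u_i^*Xu_i)\,u_iu_i^*$, which erases the off-diagonal entries of a matrix in the unknown basis. Fix $\rho=10^{-4}$.

**Definition 3.2.** Let $W_1,\dots,W_p$ be unitary matrices, and let $\operatorname{av}$ denote an average over $a\le p$, possibly weighted. The matrices form a *dephasing family* if $\Phi(X)=\operatorname{av}W_aXW_a^*$ satisfies
$$
\|\Phi(X)-\Pi(X)\|_F\le\rho^4\|X\|_F\qquad\text{for all }X\in\mathbb C^{k\times k}.
$$

**Lemma 3.2.** *Let $\Delta/2\le\tau\le\Delta$, $\ell=\lceil\log k\rceil$ and $t=1/(\tau\sqrt\ell)$. Let $U$ be the identity with probability $1/2$, and otherwise $e^{\mathrm itH(g)}$ with $g$ standard Gaussian. For suitable $\nu,p=O(\log k)$, let $W_1,\dots,W_p$ be independent, each a product of $\nu$ independent copies of $U$. With probability at least $1-k^{-12}$ they form a dephasing family with equal weights. They cost $O((nk^2+k^3)\log^2k)$ operations.*

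The main step extracts all the $u_i$ from a dephasing family. It is natural to split the space recursively. At constant noise, however, a partition can damage a constant fraction of the vectors at each of the $\log k$ levels.

We therefore cover each subspace by many overlapping smaller ones, so that no vector is lost. Before exploring a subspace, we shrink it until its dimension is comparable to the number of undiscovered vectors it contains. The work can then be charged to those vectors, and the overlap does not compound from one level to the next.

The procedure keeps a global list of unit vectors, initially empty. Given a subspace $V\subseteq\mathbb C^k$ with orthogonal projector $P$, collect as columns the listed vectors $v_i$ with $\|Pv_i\|^2\ge1/2$. Let $Y$ be a nearest matrix with orthonormal columns, in Frobenius norm. With $i$ ranging over these columns, define
$$
C_a=\operatorname{diag}(v_i^*W_av_i),\qquad Z=\operatorname{av}W_aYC_a^*,\qquad K=\Phi(P)-ZZ^* . \tag{5}
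$$
If there are no such columns, $Z=0$. Let $V_s$ be the span of the eigenvectors of $K$ with eigenvalue at least $s$.

> **Algorithm 2: Extract$(V)$**, first called with $V=\mathbb C^k$
>
> 1. *Clean.* While $V\ne0$ and $\dim V_{0.98}\le\frac12\dim V$, replace $V$ by $V_{0.98}$ and recompute (5). If $V=0$, return. Otherwise replace $V$ by $V_{0.96}$.
> 2. If $\dim V=1$, append a unit vector of $V$ to the list and return.
> 3. *Split.* For each $a\le p$ and each 100th root of unity $\theta$, let $B_{a,\theta}$ be the compression of $(\bar\theta W_a+\theta W_a^*)/2$ to $V$. The span of its eigenvectors with eigenvalue at least $0.9$ is a *child* of $V$ if its dimension lies between $1$ and $0.82\dim V$.
> 4. Call Extract on the children, one after another.

**Lemma 3.3.** *Given a dephasing family, Algorithm 2 stops after $O(p^2k^3\log k)$ operations. The list then has exactly $k$ vectors, and $|u_i^*v_i|^2\ge1-\rho^2$ for all $i$, up to order.*

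Constant accuracy is not enough to read off $\mu_i$, because other joint eigenvalues may be much farther away than $\Delta$. The next lemma improves the accuracy at a cost that is only polylogarithmic in this spread.

**Lemma 3.4.** *Let $\Delta/2\le\tau\le\Delta$, and suppose the eigendecompositions of the $H_r$ are available. From a unit vector $v\in\mathbb C^k$ with $|u_i^*v|^2\ge1-\rho^2$, one can compute deterministically, in $O(n^2k^2\mathcal L^4)$ operations, a real unit vector $\hat v$ with $\|(H-\mu_i)\hat v\|\le C(\eta_i+\zeta)$.*

**Lemma 3.5.** *Let $v$ be a real unit vector, $m\in\mathbb R^n$ and $s=\|(H-m)v\|$. Let $\mu_i$ be a joint eigenvalue nearest to $m$, and choose the sign of $v$ so that $u_i'v\ge0$. Then*
$$
\|(D-\mu_i)v\|\le4(s+\eta_i),\qquad \|v-u_i\|\le6(s+\eta_i)/\Delta .
$$

*Proof of Theorem 3.1.* Condition on the event of Lemma 3.1. Then $\bar H$ satisfies (4) with $4c_0$ in place of $c_0$, so the other lemmas apply to it. One of the values of $\tau$ lies in $[\bar\Delta/2,\bar\Delta]$, where $\bar\Delta$ is the gap of $\bar H$. Condition also on the event of Lemma 3.2 for that value.

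By Lemmas 3.3 and 3.4, the pool contains for each $i$ a vector $\hat v$ with $\|(\bar H-\bar\mu_i)\hat v\|\le C(\eta_i+\zeta)$. By Lemma 3.5 and (4), this vector is within $0.1$ of $\pm u_i$. For the same reason, every vector of residual at most $C(\eta+\zeta)$ is within $0.1$ of some $\pm u_j$. Two such vectors have inner product above $1/2$ in absolute value exactly when their indices agree.

Step 3 therefore accepts, for each $i$, the first vector $v_i$ near $\pm u_i$, and $\operatorname{res}(v_i)\le C(\eta_i+\zeta)$. Lemma 3.5 gives the bound on $\|v_i-u_i\|$. Together with Lemma 3.1 it also gives
$$
\|(H-\mu_i)v_i\|\le2\|(\bar D-\bar\mu_i)v_i\|+\eta_i+\eta\|v_i-u_i\|\le C(\eta_i+\zeta).
$$
Let $R_i$ be the matrix with columns $(H_r-\mu_{r,i}I)v_i$. The sketch $S$ is independent of the $v_i$. By (6) in the appendix, with probability at least $1-k^{-12}$ we have, for all $i$,
$$
\|\hat\mu_i-\mu_i\|\le\frac{\|SR_i\|_F}{\|Sv_i\|}\le4\|R_i\|_F=4\|(H-\mu_i)v_i\| .
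$$
The total failure probability is at most $3k^{-12}\le k^{-10}$.

Steps 1 and 4 cost $O((nk^2+k^3)\log k)$, if the products $SH_r$ are formed first. There are $O(\mathcal L)$ values of $\tau$. Since $\bar H$ has only $q=O(\mathcal L)$ members, each value costs $O(k^3\mathcal L^6)$. Step 3 costs $O(k^3\mathcal L^2)$. ∎

**Remark 3.1 (A deterministic version).** The error bounds of Theorem 3.1 can be attained deterministically in time polynomial in $n$, $k$ and $\mathcal L$. Replace both sketches by identity matrices, and replace Lemma 3.2 by the construction in Appendix A.6.

**Remark 3.2 (On the origin of the ingredients).** Averaging conjugations to approximate the projection onto a commutant goes back to Dixon (1970) and Babai and Friedl (1991). Maehara and Murota (2011) use approximate commutants for block diagonalization. The refinement step uses the matrix $\sum_r(H_r-m_rI)^2$, as do Li, Lu and Yu (2022) and Cerjan, Loring and Vides (2023). Its preconditioner follows the multilevel principle of Bramble, Pasciak and Xu (1990). Estimating the $\mu_{r,i}$ from the spectra of individual slices, as that step does, is an idea of SVTD. The main new ingredient is Algorithm 2 with its analysis.

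## 4 Perturbation Analysis

We now return to the moments (2), of which only estimates are available.

> **Algorithm 3: Learning from $\tilde M_1,\tilde M_2,\tilde M_3$**
>
> **Require:** $\tilde M_1,\tilde M_2,\tilde M_3$, the rank $k$, and $\zeta\in(0,1)$.
>
> 1. Let the diagonal matrix $\tilde S_k$ hold the $k$ largest eigenvalues of $\tilde M_2$, and let $\tilde U_k$ hold their eigenvectors. Let $\tilde\sigma$ be the least of these eigenvalues, and put $L=\tilde U_k\tilde S_k^{-1/2}$.
> 2. Run Algorithm 1 on the implicitly given family $H_r=L'\tilde M_3(e_r)L$, with precision $c\,\zeta\sqrt{\tilde\sigma/k}$.
>
> **Return** $\hat M=[\hat\mu_1|\cdots|\hat\mu_k]$ and $\hat\omega_i=(v_i'L'\tilde M_1)^2$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\tilde M_2$ and $\tilde M_3$ be symmetric, and put*
$$
\epsilon=b\|\tilde M_2-M_2\|+\|\tilde M_3-M_3\|,\qquad \epsilon_F=b\|\tilde M_2-M_2\|_F+\|\tilde M_3-M_3\|_F .
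$$
*If $\epsilon\le c\,\sigma\Delta$, then with probability at least $1-k^{-10}$ the output of Algorithm 3 satisfies, after reordering,*
$$
\max_i\|\hat\mu_i-\mu_i\|\le C\frac{\epsilon}{\sigma}+\zeta,\qquad \|\hat M-M\|_F\le C\frac{\epsilon_F}{\sigma}+\zeta,
$$
$$
\max_i\big|\sqrt{\hat\omega_i}-\sqrt{\omega_i}\big|\le C\frac{\epsilon}{\sigma\Delta}+\frac{2\|\tilde M_1-M_1\|}{\sqrt\sigma}+\zeta ,
$$
*and the number of operations is*
$$
O\Big(n^3\log k+k^3\log^7\frac{k}{\sigma\zeta}\Big).
$$
*The tensor $\tilde M_3$ is accessed only through $O(\log k)$ slices, all chosen before any is read.*

The hypothesis involves only spectral norms, and $\epsilon\le\epsilon_F$. The Frobenius bound controls all rows of $M$ together, whereas (1) controls one row at a time. By Remark 3.1, the same three error bounds hold for a deterministic polynomial-time algorithm.

For orthogonal tensors no second moment is needed.

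**Corollary 4.1.** *Let $T=\sum_{i=1}^k\lambda_ia_i^{\otimes3}+E$ be symmetric, with orthonormal $a_i\in\mathbb R^n$ and $\lambda_i>0$. Suppose $\|E\|+\zeta\le c\,\lambda_{\min}$. Given $T$, $k$ and $\zeta>0$, with probability at least $1-2k^{-10}$ one can compute vectors with*
$$
\|\hat\mu_i-\lambda_ia_i\|\le C(\|E\|+\zeta)\qquad\text{for all }i,
$$
*using $O\big(n^3\log n+k^3\log^7(k\lambda_{\max}/\zeta)\big)$ operations.*

**Remark 4.1 (Alternative algorithms).** For $n=k$ and unit weights, the guarantees compare as follows. Logarithmic factors are omitted from the running times, and $\omega_{\rm mm}$ is the exponent of matrix multiplication.

| Method | Tolerated error | Time |
|---|---|---|
| Anandkumar et al. (2014) | $c/k$, injective norm | $k^{5+\delta}$ |
| Ma, Shi and Steurer (2016), sum of squares | $c$, flattening norm | polynomial |
| Ma, Shi and Steurer (2016), spectral | $1/\log k$, flattening norm | $k^{1+\omega_{\rm mm}}$ |
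| Koiran and Saha (2024) | inverse quasi-polynomial | $k^3$ |
| Corollary 4.1 | $c$, flattening norm | $k^3$ |

The flattening norm is at most $\sqrt k$ times the injective norm, so our hypothesis includes injective norm $c/\sqrt k$. Within its narrower range, the power method has the advantage of an error bound in the injective norm.

**Remark 4.2 (Complexity on a corpus).** The tensor $\tilde M_3$ need not be formed. For the single topic estimator of Ruffini et al., the vector $\tilde M_3(g)y$ is a multiple of the sum, over the word-count vectors $X$ of the documents, of
$$
\big(\langle X,g\rangle\langle X,y\rangle-\langle X,g\circ y\rangle\big)X-\langle X,g\rangle X\circ y-\langle X,y\rangle X\circ g+2X\circ g\circ y ,
$$
where $\circ$ is the entrywise product. If the corpus has $z$ nonzero counts, then once $L$ is known the term $n^3\log k$ can be replaced by $(zk+nk^2)\log k$.

We end with two lower bounds.

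**Proposition 4.1.** *For every $k\ge2$ and $0<\Delta\le1/2$ there is a model with $k$ topics and separation $\Delta$ for which the following holds. For every $0<\epsilon\le\frac34\sigma\Delta$, there is a second model with the same $M_1$ and $M_2$, whose third moment is at distance $\epsilon$ in both norms, and one of whose topics is at distance at least $\epsilon/(2\sigma)$ from every topic of the first.*

Thus no method can guarantee an error below $\epsilon/(4\sigma)$. When $\epsilon$ is of order $\sigma\Delta$, the unavoidable error is of the order of the distance between topics.

**Proposition 4.2.** *Let $n=k\ge3$. Consider a deterministic algorithm that is given the exact $M_1$ and $M_2$ and adaptively reads at most $k-3$ exact slices $M_3(g)$. On some full-rank model, one of the topics is at distance more than $\Delta/4$ from its estimate, under every ordering of the output.*

So if scalability is measured by the number of slices, the deterministic method sought by Ruffini et al. does not exist.

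## 5 Conclusion and Future Work

Logarithmically many random slices, and nearly linear time, suffice to learn a full-rank model with an error and a noise tolerance of optimal order. No separating feature and no gap in the spectrum of $M_2$ is needed.

The result is asymptotic. The constants in our proofs are very large, and we have not studied rounding errors or run experiments, so a practical version remains to be designed. Proposition 4.2 also leaves open whether a deterministic algorithm with entrywise access to $\tilde M_3$ can achieve the same bounds in nearly linear time.

# Appendix

## A Proofs for Section 3

We use two standard concentration bounds. First, for a sketch $G$ with $q$ rows and a fixed real matrix $Y$,
$$
\tfrac12\|Y\|_F\le\|GY\|_F\le2\|Y\|_F\quad\text{with probability at least }1-2e^{-cq}. \tag{6}
$$
This is Bernstein's inequality for a weighted sum of $\chi^2$ variables. Second, let $0<s\le1$. The average of $p$ independent, identically distributed $d\times d$ matrices of norm at most one is within $s$ of its mean, in spectral norm, with probability at least $1-2d\,e^{-cps^2}$. This is the matrix Bernstein inequality (Tropp, 2012).

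### A.1 Proof of Lemma 3.1

The bounds on $\|\bar Eu_i\|$ and on the distances follow from (6) and a union bound.

For the operator norm we use a pairing argument as in Buchholz (2001), followed by the method of Ahlswede and Winter (2002). Assume $\eta>0$ and let $g$ be standard Gaussian. By Wick's formula, $\mathbb E\,E(g)^{2j}$ is a sum of $(2j-1)!!$ terms, one for each pairing of the factors. In each term, paired factors share a summation index.

Read such a term from right to left. The first occurrence of an index acts as $x\mapsto\sum_rE_rx\otimes e_r$, creating a tensor factor. The second occurrence acts as the adjoint map, removing that factor. Both maps have norm $\eta$, also when tensored with the identity on the other factors. So each term has norm at most $\eta^{2j}$, and
$$
\Big\|\mathbb E\exp\frac{E(g)^2}{4\eta^2}\Big\|\le\sum_{j\ge0}\frac{(2j-1)!!}{4^jj!}=\sqrt2 . \tag{7}
$$
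For independent $g_1,\dots,g_q$, repeated use of the Golden–Thompson inequality gives
$$
\mathbb E\operatorname{tr}\exp\Big(\sum_aE(g_a)^2/4\eta^2\Big)\le k2^{q/2}.
$$
Markov's inequality yields $\mathbb P(\|\bar E\|>2\eta)\le k2^{q/2}e^{-q}$. The argument applies to any symmetric family, in particular to $H$. ∎

Inequality (7) also gives $\mathbb P(\|E(g)\|^2>s\eta^2)\le\sqrt2\,ke^{-s/4}$. Integrating,
$$
\big(\mathbb E\|E(g)\|^4\big)^{1/4}\le C\eta\sqrt{\log k}. \tag{8}
$$

### A.2 Proof of Lemma 3.2

Linear maps on matrices carry the operator norm induced by the Frobenius norm. Let $\Psi(X)=\mathbb E\,UXU^*$. This map is self-adjoint, because $U^*$ has the same law as $U$. It satisfies $0\preceq\Psi\preceq I$, because $U=I$ with probability at least $1/2$. With $A=(I-\Psi)^{1/2}$ we have $\|AX\|_F=N(X)/2$, where
$$
N(X)^2=\mathbb E\big\|e^{\mathrm itH(g)}Xe^{-\mathrm itH(g)}-X\big\|_F^2 .
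$$

*Comparison with the unperturbed family.* Define $N_0$ in the same way with $D$ in place of $H$. In the basis $(u_j)$, with $x_{jl}=t^2\|\mu_j-\mu_l\|^2$,
$$
N_0(X)^2=\sum_{j,l}2(1-e^{-x_{jl}/2})|X_{jl}|^2\ge\frac34\sum_{j,l}\min(1,x_{jl})|X_{jl}|^2 . \tag{9}
$$
Let $X_s=e^{\mathrm isD(g)}Xe^{-\mathrm isD(g)}$. By Duhamel's formula,
$$
\big\|e^{\mathrm itH(g)}Xe^{-\mathrm itH(g)}-X_t\big\|_F\le\int_0^t\|[E(g),X_s]\|_F\,ds .
$$
The integrand is at most $\|[E(g),X]\|_F+2\|E(g)\|\,\|X_s-X\|_F$. The first term has $L^2$ norm at most $2\eta\|X\|_F$. For the second, Minkowski's inequality gives, for $0\le s\le t$,
$$
\big(\mathbb E\|X_s-X\|_F^4\big)^{1/2}\le\sum_{j,l}\min(4,\sqrt3\,x_{jl})|X_{jl}|^2\le\tfrac{16}3N_0(X)^2 .
$$
Put $\beta=\eta/\tau\le2c_0$ and $\gamma=t\tau=\ell^{-1/2}$. By Cauchy–Schwarz and (8),
$$
|N(X)-N_0(X)|\le2\beta\gamma\|X\|_F+C\beta N_0(X).
$$
Now $N_0$ vanishes on the range of $\Pi$, and $x_{jl}\ge\gamma^2$ for $j\ne l$. So for small $c_0$, (9) gives
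$$
N(X)\le2\beta\gamma\|X\|_F\ \text{ if }\Pi X=X,\qquad N(X)\ge\tfrac12\gamma\|X\|_F\ \text{ if }\Pi X=0 . \tag{10}
$$

*Powers of $\Psi$.* By (10), $\|A\Pi\|\le\beta\gamma$, and for every $Y$,
$$
\|(I-\Pi)Y\|_F\le\frac4\gamma\|A(I-\Pi)Y\|_F\le\frac4\gamma\|AY\|_F+4\beta\|Y\|_F .
$$
On $[0,1]$ we have $x(1-x)^{2\nu}\le1/\nu$ and $(1-(1-x)^\nu)^2\le\nu x$. Hence $\|A\Psi^\nu\|\le\nu^{-1/2}$, and
$$
\|\Pi(I-\Psi^\nu)\|=\|(I-\Psi^\nu)\Pi\|\le\sqrt\nu\,\|A\Pi\|.
$$
Since $\Psi^\nu-\Pi=(I-\Pi)\Psi^\nu-\Pi(I-\Psi^\nu)$, we obtain
$$
\|\Psi^\nu-\Pi\|\le\frac4{\gamma\sqrt\nu}+4\beta+\beta\gamma\sqrt\nu . \tag{11}
$$
Choose $\nu$ so that $16\rho^{-4}\le\gamma\sqrt\nu\le32\rho^{-4}$. Then $\nu=O(\ell)$, and the right side of (11) is at most $\rho^4/2$ when $c_0$ is small.

*Sampling.* The maps $X\mapsto W_aXW_a^*$ are independent isometries of a space of dimension $k^2$, with mean $\Psi^\nu$. By the matrix Bernstein inequality, some $p=O(\log k)$ gives $\|\Phi-\Psi^\nu\|\le\rho^4/2$ with the stated probability. Each of the $p\nu$ factors costs $O(nk^2+k^3)$. ∎

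### A.3 Proof of Lemma 3.3

Let $\theta_{aj}$ be the phase of $u_j^*W_au_j$, chosen arbitrarily if this number is zero. Applying Definition 3.2 to $u_ju_j^*$ gives $\operatorname{av}|u_j^*W_au_j|^2\ge1-\rho^4$. Also $\|W_au_j-\theta_{aj}u_j\|^2=2-2|u_j^*W_au_j|$. Therefore
$$
\operatorname{av}|u_j^*W_au_j-\theta_{aj}|\le\rho^4,\qquad
\operatorname{av}\|W_au_j-\theta_{aj}u_j\|=\operatorname{av}\|W_a^*u_j-\bar\theta_{aj}u_j\|\le\sqrt2\rho^2 . \tag{12}
$$
Put $F_j=\operatorname{av}\bar\theta_{aj}W_a$. For a unit vector $x$, the vector
$$
\Phi(xu_j^*)u_j=\operatorname{av}\overline{(u_j^*W_au_j)}\,W_ax
$$
is within $\rho^4$ of $F_jx$ by (12). It is also within $\rho^4$ of $\Pi(xu_j^*)u_j=u_ju_j^*x$. So
$$
\|F_j-u_ju_j^*\|\le2\rho^4 . \tag{13}
$$

For a subspace $V$ with projector $P$, put $w_j=\|Pu_j\|^2$, so that $\sum_jw_j=\dim V$. We say that $V$ *covers* $j$ if $w_j\ge0.99$, and that it *holds* $j$ if $w_j\ge1-\rho^2$.

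The list is *valid* if its vectors can be indexed as $(v_i)_{i\in\mathcal I}$, with $\mathcal I\subseteq\{1,\dots,k\}$ and $|u_i^*v_i|^2\ge1-\rho^2$. Indices outside $\mathcal I$ are *new*.

#### Cleaning

**Claim 1.** *Suppose the list is valid, and step 1 turns a subspace $V$ of dimension $d$ into $V'$, possibly zero. Then:*

1. *$\dim V'\le1.05d$;*
2. *$V'$ holds every new index covered by $V$;*
3. *$V'$ holds at least $\frac13\dim V'$ new indices;*
4. *the step costs $O(pk^2d)$ operations.*

*Proof.* We first analyze one evaluation of (5), on any subspace $V$ of dimension $d$. Note that $\|Z\|\le1$.

Let $j$ be new. By (12), $\Phi(P)u_j$ is within $\sqrt2\rho^2$ of $F_jPu_j$. By (13), the latter is within $2\rho^4$ of $w_ju_j$. Similarly, $Z^*u_j=\operatorname{av}C_aY^*W_a^*u_j$ is within $\sqrt2\rho^2$ of
$$
\big(\operatorname{av}\bar\theta_{aj}C_a\big)Y^*u_j=\operatorname{diag}(v_i^*F_jv_i)\,Y^*u_j .
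$$
Each listed $i$ differs from $j$, so $|v_i^*F_jv_i|\le|u_j^*v_i|^2+2\rho^4\le\rho^2+2\rho^4$. Adding these estimates gives
$$
\|Ku_j-w_ju_j\|\le4\rho^2 .
$$
If $w_j\ge s+0.01$, the component of $u_j$ orthogonal to $V_s$ thus has norm at most $400\rho^2\le\rho$. We have shown that
$$
V_s\text{ holds every new }j\text{ with }w_j\ge s+0.01. \tag{14}
$$

We next count the large eigenvalues of $K$. Let $\mathcal I_V=\{i\in\mathcal I:\|Pv_i\|^2\ge1/2\}$. The matrix $v_iv_i^*-u_iu_i^*$ has rank at most two, trace zero and norm at most $\rho$. Hence
$$
\big|\|Pv_i\|^2-w_i\big|\le\rho,\qquad |v_i^*W_av_i-u_i^*W_au_i|\le2\rho .
$$
In particular $|\mathcal I_V|\le3d$, and $w_i\le0.6$ for $i\in\mathcal I\setminus\mathcal I_V$.

Multiply the $u_i$ by phases so that $\|v_i-u_i\|\le\sqrt2\rho$; this changes none of $\Pi$, $\theta_{ai}$, $w_i$. Let $O_V$ have columns $u_i$, $i\in\mathcal I_V$. Since $O_V$ competes with $Y$ in the definition of $Y$, the triangle inequality gives $\|Y-O_V\|_F\le3\rho\sqrt{|\mathcal I_V|}$.

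The column $z_i=\operatorname{av}\overline{(v_i^*W_av_i)}\,W_ay_i$ of $Z$ is within $2\rho+\rho^4$ of $F_iy_i$. By (13), $\|z_i-u_i\|\le3\rho+\|y_i-u_i\|$. Thus $\|Z-O_V\|_F\le6\rho\sqrt{3d}$, and so $\|ZZ^*-O_VO_V^*\|_F\le21\rho\sqrt d$. Since $\|\Phi(P)-\Pi(P)\|_F\le\rho^4\sqrt d$, we conclude that
$$
\|K-K_0\|_F\le22\rho\sqrt d,\qquad\text{where } K_0=\sum_j\big(w_j-\mathbf 1_{j\in\mathcal I_V}\big)u_ju_j^* .
$$
By the Hoffman–Wielandt inequality, at most $(2200\rho)^2d\le d/20$ of the ordered eigenvalues of $K$ and $K_0$ differ by more than $0.01$. An eigenvalue of $K_0$ above $0.6$ belongs to a new index. Therefore
$$
\dim V_{0.98}>d/2\quad\Longrightarrow\quad w_j\ge0.97\text{ for at least }0.45d\text{ new indices }j. \tag{15}
$$
Finally, $K\preceq\Phi(P)$, and $\Phi(P)$ is positive semidefinite with trace $d$. So $\dim V_{0.96}\le d/0.96\le1.05d$.

Now follow step 1. Each pass of the loop at least halves the dimension, which with the last bound gives (1). By (14), a new covered index is held after each replacement, and hence is still covered. This gives (2). Part (3) is trivial if $V'=0$. Otherwise it follows from (14) and (15) at the final replacement, since $0.45/1.05>1/3$.

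For (4), store each subspace by an orthonormal basis $B$. Computing $\mathcal I_V$, $Y$, $Z$ and all the $W_aB$ costs $O(pk^2d)$. Then $K$ is a signed sum of at most $(p+3)d$ known rank-one matrices. Its nonzero eigenpairs cost $O(pk^2d)$: use a QR factorization if $(p+3)d<k$, and form $K$ otherwise. The costs of successive passes form a geometric series. ∎

#### Splitting

**Claim 2.** *If $d=\dim V\ge2$ and $V$ holds $j$, then some child of $V$ covers $j$. All children are computed in $O(pk^2d)$ operations.*

*Proof.* Consider the nonnegative numbers
$$
f_a=1+\tfrac1d\operatorname{Re}\operatorname{tr}(\bar\theta_{aj}PW_a),\qquad h_a=\|W_au_j-\theta_{aj}u_j\|/\rho .
$$
By (13) and (12), $\operatorname{av}(f_a+h_a)\le1+1/d+2\rho^4+\sqrt2\rho\le1.51$. Fix $a$ with $f_a+h_a\le1.51$, and a 100th root of unity $\theta$ with $|\theta-\theta_{aj}|\le\pi/100$.

The operator $I+B_{a,\theta}$ on $V$ is positive semidefinite and has trace at most $(1.51+\pi/100)d\le1.55d$. So at most $1.55d/1.9\le0.82d$ eigenvalues of $B_{a,\theta}$ are at least $0.9$.

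Let $x=Pu_j/\|Pu_j\|$, so that $\|x-u_j\|\le\sqrt2\rho$. Then
$$
\|W_ax-\theta x\|\le2\sqrt2\rho+1.51\rho+\pi/100\le0.032,
$$
and $x^*(I-B_{a,\theta})x=\frac12\|W_ax-\theta x\|^2\le0.0006$. As $I-B_{a,\theta}\succeq0$, the component of $x$ on eigenvalues below $0.9$ has squared norm at most $0.006$. The span of the other eigenvectors is therefore a child, and the projection of $u_j$ on it has squared norm at least $0.994(1-\rho^2)\ge0.99$.

Each of the $100p$ compressions is formed and diagonalized in $O(k^2d)$ operations. ∎

#### The recursion

Call the dimension after step 1 the *size* of a call. The list stays valid throughout. Indeed, a vector is appended only in a call of size one, and by Claim 1 its span holds a new index.

The children of a call of size $d$ have size at most $1.05\cdot0.82\,d<0.9d$. So the recursion has depth $O(\log k)$.

We show by induction on the size that, when a call returns, every index held by its cleaned subspace is listed. By Claim 1(2), every index covered by its input subspace is then listed too.

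- For size zero there is nothing to prove.
- For size one, the subspace holds exactly one index, and step 2 lists it.
- For larger sizes, each held index is covered by a child, by Claim 2. The induction hypothesis applies to the call on that child.

Since $\mathbb C^k$ covers every index, the final list is complete.

By Claim 1(3) and the statement just proved, at least $d/3$ vectors are appended during a call of size $d$. Calls at the same depth run during disjoint periods of time, and only $k$ vectors are ever appended. So the sizes of the calls at any one depth sum to at most $3k$.

The dimensions of their children then sum to at most $300pk$. By Claims 1 and 2, each depth costs $O(p^2k^3)$ operations, which proves the lemma. ∎

### A.4 Proof of Lemma 3.4

Let $v_0$ be a top unit eigenvector of the real matrix $\operatorname{Re}(vv^*)$, which has rank at most two. Since $\|\operatorname{Re}(vv^*)-u_iu_i'\|\le\rho$, we have $(u_i'v_0)^2\ge1-2\rho\ge0.99$.

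#### Locating the joint eigenvalue

Let $m_r$ be a median of the spectral measure of $H_r$ at $v_0$. We have $(H_r-\mu_{r,i}I)u_i=E_ru_i$. By Chebyshev's inequality, the spectral measure at $u_i$ gives mass at least $8/9$ to the closed interval of radius $3\|E_ru_i\|$ about $\mu_{r,i}$. The two measures differ by at most $0.1$ on any set, so $m_r$ lies in this interval. Hence
$$
\|m-\mu_i\|\le3\eta_i .
$$

#### Inverse iteration

Put $Q=\sum_r(H_r-m_rI)^2$. The least singular value of $H-m$ is at most $\|(H-m)u_i\|\le4\eta_i$. The singular values of $D-m$ are the numbers $\|\mu_j-m\|$, all at most $3\|H\|$. By Weyl's inequality, the second least singular value of $H-m$ is at least $\Delta-4\eta\ge0.9\Delta$.

Let $x$ be the bottom unit eigenvector of $Q$. The sine of its angle with $u_i$ is at most $4\eta/(0.9\Delta)$, so $|x'v_0|\ge1/2$. Each step of inverse iteration with $Q+\tau^2I$, started at $v_0$, multiplies the tangent of the angle with $x$ by at most
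$$
\frac{16\eta^2+\tau^2}{0.81\Delta^2+\tau^2}\le0.6 .
$$
Solving the linear system only to relative accuracy $\xi=\zeta/\|H\|_F$ adds $O(\xi)$ to this tangent. After $O(\mathcal L)$ steps we have a unit vector $\hat v$ within $O(\xi)$ of $\pm x$. Then
$$
\|(H-\mu_i)\hat v\|\le4\eta_i+3\eta_i+C\xi\|H\|\le7\eta_i+C\zeta .
$$
It remains to solve each system in $O(n^2k^2\mathcal L^3)$ operations.

#### A preconditioner

Put
$$
h=\lceil\log_2(3\|H\|_F/\tau)\rceil=O(\mathcal L),\qquad R_l=2^l(h+1)n\tau\quad(0\le l\le h).
$$
Then $R_h\ge\|\mu_j-m\|$ for all $j$. With $\phi(s)=1/(1+s^2)$, define
$$
T_l=\prod_{r=1}^n\phi\Big(\frac{H_r-m_rI}{R_l}\Big),\qquad B_{-1}=0,\qquad B_l=T_l\big(B_{l-1}+R_l^{-1}I\big),\qquad B=B_h .
$$
Thus $B=\sum_lR_l^{-1}T_h\cdots T_l$. Multiplying a vector by $B$ or $B'$ costs $O(nk^2\mathcal L)$.

A superscript $0$ will denote the same matrices built from $D$. Let
$$
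\Lambda=\sum_j\big(\|\mu_j-m\|+R_0\big)u_ju_j' .
$$
We show that the singular values of $\Lambda B$ lie in $[c,C]$.

Fix $j$ and put $s=\|\mu_j-m\|$. The eigenvalue $t_l$ of $T_l^0$ at $u_j$ satisfies
$$
e^{-s^2/R_l^2}\le t_l\le(1+s^2/R_l^2)^{-1}.
$$
So the eigenvalue of $B^0$ at $u_j$ is at most $\sum_lR_l/(R_l^2+s^2)\le C/(s+R_0)$. Keeping only the first $l$ with $R_l\ge s$ shows that it is at least $e^{-4/3}/(2s+R_0)$. The eigenvalues of the symmetric matrix $\Lambda B^0$ therefore lie in $[c,C]$.

For symmetric $X$ we have $\phi(X)=\frac12[(I+\mathrm iX)^{-1}+(I-\mathrm iX)^{-1}]$. The resolvent identity gives $\|\phi(X)-\phi(Y)\|\le\|X-Y\|$, and hence $\|T_l-T_l^0\|\le n\eta/R_l$. Unrolling the recursion,
$$
B-B^0=\sum_{l=0}^hT_h^0\cdots T_{l+1}^0\,(T_l-T_l^0)\,\big(B_{l-1}+R_l^{-1}I\big).
$$
The last factor has norm at most $2/R_0$. Moreover $\|\Lambda T_h^0\cdots T_{l+1}^0\|\le2R_l$. For $l<h$ this follows from the upper bound on $t_{l+1}$, and for $l=h$ from the choice of $R_h$. Thus
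$$
\|\Lambda(B-B^0)\|\le\frac{4(h+1)n\eta}{R_0}=\frac{4\eta}\tau\le8c_0 .
$$
For small $c_0$ this proves the claim on $\Lambda B$.

Since $\eta\le\tau$, the form $y'(Q+\tau^2I)y$ is within constant factors of $\|(D-m)y\|^2+\tau^2\|y\|^2$. The latter lies between $\frac12(\tau/R_0)^2\|\Lambda y\|^2$ and $\|\Lambda y\|^2$. So $B'(Q+\tau^2I)B$ has condition number $O(R_0^2/\tau^2)=O(n^2\mathcal L^2)$.

Conjugate gradients on this matrix halve the error in the energy norm of $Q+\tau^2I$ every $O(n\mathcal L)$ iterations. Passing to relative Euclidean error loses a factor $O(\|H\|/\tau)$. Hence $O(n\mathcal L^2)$ iterations, of cost $O(nk^2\mathcal L)$ each, reach accuracy $\xi$. ∎

### A.5 Proof of Lemma 3.5

Put $a=\|(D-\mu_i)v\|$. Then $a^2\ge\Delta^2(1-(u_i'v)^2)$, so $\|v-u_i\|\le\sqrt2\,a/\Delta$. By the choice of $i$, we have $\|\mu_j-\mu_i\|\le2\|\mu_j-m\|$ for all $j$. Hence
$$
a\le2\|(D-m)v\|\le2\big(s+\eta_i+\eta\|v-u_i\|\big)\le2(s+\eta_i)+a/2 .
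$$
Both bounds follow. ∎

### A.6 Proof of Remark 3.1

Only the dephasing family has to be constructed. Take $t=1/(2\|H\|_F)$. Let $U$ be the identity with weight $1/2$, and each of the matrices $e^{\pm\mathrm itH_r}$ with weight $1/(4n)$. Define $\Psi$ and $N$ from this finite distribution, as in A.2.

For $|x|\le1$ we have $0.95|x|\le|e^{\mathrm ix}-1|\le|x|$. So $N(X)$ lies between $0.95$ and $1$ times
$$
tn^{-1/2}\Big(\sum_r\|[H_r,X]\|_F^2\Big)^{1/2}.
$$
The square root is at most $2\eta\|X\|_F$ if $\Pi X=X$, and at least $(\Delta-2\eta)\|X\|_F$ if $\Pi X=0$. Thus (10) holds with $\gamma=t\tau/\sqrt n$. By (11), $\|\Psi^\nu-\Pi\|\le\rho^4$ for a power of two $\nu$ with $\log\nu=O(\mathcal L+\log n)$.

Compute $\Psi^\nu$ by repeated squaring, keeping it as a convex combination of unitary conjugations. After each squaring, the constructive form of Carathéodory's theorem reduces the number of terms to $O(k^4)$ without changing the map. The result is a weighted dephasing family of polynomial size, which is all that Lemma 3.3 requires. ∎

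## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

#### Perturbation of the whitening

Since $\Delta\le2b$, the hypothesis gives $\|\tilde M_2-M_2\|\le2c\sigma$. By Weyl's inequality, $\sigma/2\le\tilde\sigma\le2\sigma$, and so $\|L\|^2\le2/\sigma$.

Let $A=L'M\operatorname{diag}(\Omega)^{1/2}$. Then $AA'-I=L'(M_2-\tilde M_2)L$. Write the polar decomposition as $A=(I+J)O$, with $J$ symmetric and $O$ orthogonal. As $|\sqrt x-1|\le|x-1|$,
$$
\|J\|\le\frac2\sigma\|\tilde M_2-M_2\|\le1,\qquad \|J\|_F\le\frac2\sigma\|\tilde M_2-M_2\|_F .
$$
No individual eigenvector of $\tilde M_2$ has been compared with one of $M_2$, which is why $\alpha_{M_2}$ plays no role.

#### Perturbation of the slices

Let $u_i$ be the columns of $O$, and let $D_r=O\operatorname{diag}(\mu_{r,1},\dots,\mu_{r,k})O'$. Then $L'M_3(e_r)L=(I+J)D_r(I+J)$. So (3) holds with
$$
E_r=D_rJ+JD_r(I+J)+L'(\tilde M_3-M_3)(e_r)L .
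$$
Since $\sum_rD_r^2\preceq b^2I$, the first two terms contribute at most $3b\|J\|$ to $\|E\|$ and at most $3b\|J\|_F$ to $\|E\|_F$. Therefore
$$
\eta\le6\epsilon/\sigma,\qquad \|E\|_F\le6\epsilon_F/\sigma .
$$
Together with $\Delta\ge\sqrt{2\sigma}$, this shows that (4) holds for the precision used in step 2. Theorem 3.1 now gives the column bound. Summing its squared estimates and using $\sum_i\eta_i^2=\|E\|_F^2$ gives the Frobenius bound.

#### The weights

Let $y=(\sqrt{\omega_1},\dots,\sqrt{\omega_k})'$, a unit vector. Then $L'M_1=(I+J)Oy$ and $u_i'Oy=\sqrt{\omega_i}$. With the signs of Theorem 3.1,
$$
\big|\sqrt{\hat\omega_i}-\sqrt{\omega_i}\big|\le\|v_i-u_i\|+\|J\|+\|L\|\,\|\tilde M_1-M_1\| .
$$
Since $\|J\|\le2\epsilon/(b\sigma)\le4\epsilon/(\sigma\Delta)$, the stated bound follows.

#### The cost

Step 1 of Algorithm 1 needs the matrices $L'\tilde M_3(g)L$ for the $q$ rows $g$ of $G$. Step 4 needs, for the $q$ rows $s$ of $S$, the vectors
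$$
(s'H_rv_i)_{r\le n}=\tilde M_3(Ls)\,Lv_i ,
$$
where we used the symmetry of $\tilde M_3$. These $2q$ slices depend only on $G$, $S$ and $\tilde M_2$. Each is formed and used in $O(n^3)$ operations, and $L$ costs $O(n^3)$. The remaining work is $O(k^3\mathcal L^7)$, and $\mathcal L=O(\log(k/\sigma\zeta))$ because $\|H\|\le b+\eta\le2$. ∎

### B.2 Proof of Corollary 4.1

Write $\epsilon=\|E\|$, $A=[a_1|\cdots|a_k]$, $\Lambda=\operatorname{diag}(\lambda_i)$ and $T^0=T-E$. Apply a sketch $G$ with $\lceil C\log n\rceil$ rows to the slices of $T$. By A.1 and (6), with probability at least $1-n^{-10}$ we have $\|\bar E\|\le2\epsilon$ and $\|Ga_i\|\ge1/2$ for all $i$.

Let $L$ consist of $k$ top orthonormal eigenvectors of $\sum_a\bar T_a^2$, and let $P=I-LL'$. The stacked matrix $\bar T^0$ has rank $k$, so $\|\bar TP\|\le2\epsilon$ and $\|\bar T^0P\|\le4\epsilon$. Also
$$
\sum_a(\bar T^0_a)^2=\sum_i\lambda_i^2\|Ga_i\|^2a_ia_i'\succeq\tfrac14A\Lambda^2A' .
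$$
Hence $\|PA\Lambda\|\le8\epsilon$.

Write $L'A=O(I-J)$, with $O$ orthogonal and $I-J=(I-A'PA)^{1/2}$. Then $0\preceq J\preceq I$ and $(2I-J)J=A'PA$. It follows that $\|J\Lambda\|\le8\epsilon$.

Let $C_r$ be the diagonal matrix formed from row $r$ of $A$, so that $\sum_rC_r^2=I$. The compressed slices are
$$
H_r=L'T(e_r)L=O\big[\Lambda C_r-C_r\Lambda J-J\Lambda C_r(I-J)\big]O'+L'E(e_r)L .
$$
This has the form (3), with $\mu_i=\lambda_ia_i$, $\Delta\ge\lambda_{\min}$ and $\eta\le17\epsilon$. Apply Theorem 3.1 with fresh randomness, evaluating the slices as in B.1. ∎

### B.3 Proof of Proposition 4.1

Take $n=k$, and for $j\ge3$ let $\mu_j=e_j$ and $\omega_j=1/k$. Put $h=\Delta/2$, $x=(e_1+e_2)/2$ and $w=(e_1-e_2)/\sqrt2$. For $1\le a\le2$ let
$$
\mu_1=x+ha\,w,\quad \mu_2=x-\frac ha\,w,\qquad \omega_1=\frac{2}{k(1+a^2)},\quad \omega_2=\frac{2a^2}{k(1+a^2)} .
$$
These are valid parameters. Conditionally on the first two topics, the coefficient of $w$ has mean $0$, variance $h^2$ and third moment $h^3(a-1/a)$. So $M_1$, $M_2$ and $\sigma=2h^2/k$ do not depend on $a$.

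The first model is $a=1$, and it has separation $\Delta$. Passing to another $a$ changes $M_3$ by $\epsilon\,w^{\otimes3}$, where $\epsilon=\sigma h(a-1/a)$ ranges over $[0,\frac34\sigma\Delta]$. The new $\mu_1$ is at distance at least $h(a-1)\ge\epsilon/(2\sigma)$ from every topic of the first model. ∎

### B.4 Proof of Proposition 4.2

Let $s_1,\dots,s_k$ be the unit vertices of a regular simplex centred at the origin of $\mathbf 1^\perp\subset\mathbb R^k$. Take $\omega_i=1/k$ and $\mu_i=(\mathbf 1+s_i)/k$. These are linearly independent probability vectors.

We have $\sum_is_i=0$ and $\sum_is_is_i'=\frac k{k-1}P$, where $P$ projects onto $\mathbf 1^\perp$. So $M_1$ and $M_2$ do not depend on the orientation of the simplex, and $M_3(g)$ depends on it only through $\sum_i\langle s_i,g\rangle s_is_i'$. This matrix vanishes for $g=\mathbf 1$, and for $g=s_j$ it equals
$$
\frac k{k-1}s_js_j'-\frac k{(k-1)^2}P .
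$$
Thus $s_1,\dots,s_j$ determine all slices along $\mathcal S_j=\operatorname{span}(\mathbf 1,s_1,\dots,s_j)$.

Before answering the $j$-th query, apply to the simplex an orthogonal map that fixes $\mathcal S_{j-1}$ pointwise and makes the query lie in $\mathcal S_j$. This is possible because $s_j\notin\mathcal S_{j-1}$, and it changes no earlier answer.

After at most $k-3$ queries, every rotation of the plane $\mathcal S_{k-3}^\perp$ is consistent with all answers. Such a rotation turns the equilateral triangle $\mu_{k-2},\mu_{k-1},\mu_k$ about its centre and fixes the other topics. A rotation by $\pi/3$ produces a topic at distance at least $\Delta/\sqrt3$ from all the original ones. The algorithm gives the same output on both models, so on one of them its error is at least $\Delta/(2\sqrt3)>\Delta/4$. ∎
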